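\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Timestomping Vulnerability of Gossip Networks\\ with General Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source, $n$ nodes that gossip over Poisson links, and the oblivious adversary of Kaswan and Ulukus, who captures one node and forges the timestamps of its packets at random. This attack was previously analyzed for the fully connected network and the unidirectional ring. We show that one oblivious policy is optimal on every network, and we give an exact formula for the age it causes. Our main result covers all vertex-transitive networks, directed or not, with any degree and any link rates: if the age without the adversary is $\mu$, then the average age under the optimal attack is $\Theta(\mu)+n^{1+o(1)}/\mu$. It is $\Theta(n/\mu)$ for uniform gossip on connected undirected vertex-transitive graphs of bounded degree with $\mu\geq n^{\epsilon}$. We then solve the bidirectional ring, which was left open, with exact leading constants, and we find the average age $\Theta(n^{d/(d+1)})$ on the $d$-dimensional wrap-around grid. Unlike the fully connected network, these networks do not recover when the infected node accepts incoming packets. Lastly, when the source has unit rate and each node gossips at rate at most one, we show that the smallest average age any network can guarantee against this adversary is $2\sqrt n+\frac12\ln n$, up to an additive error of $4$.
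\end{abstract}

\section{Introduction}

In an age-based gossip network, a node that receives a packet keeps whichever of its two packets carries the later timestamp. This rule needs no coordination, and its performance is well understood when timestamps are truthful. The expected age is of order $\log n$ in the fully connected network \cite{Yates1,Yates2}, of order $\sqrt n$ in rings \cite{BBU}, and $O(n^{1/3})$ in the planar grid \cite{SU}. Maranzatto and Michelen \cite{MM} identify the age with a first passage time. They use this to find its order on every graph of bounded degree, for instance $n^{1/(d+1)}$ on the $d$-dimensional grid. Jamming is studied in \cite{jam} and misinformation in \cite{mut}; see \cite{survey} for a survey.

The same rule lets a captured node pass off old content as new by altering timestamps. This attack, called \emph{timestomping}, was introduced to the gossip setting by Kaswan and Ulukus \cite{KUconf,KU}. Their adversary makes each outgoing packet look current with probability $p$, and causes each incoming gossip packet to be rejected with probability $q$. They prove that for fixed $p>0$ and $q=1$ the age of the fully connected network rises to $\Theta(n)$, while for fixed $p,q<1$ it stays $O(\log n)$. In the unidirectional ring, most nodes keep age $O(\sqrt n)$ under every policy. Their analysis solves stochastic hybrid system (SHS) recursions that are special to these two networks. They leave open both the bidirectional ring and the networks whose connectivity lies between the two extremes \cite[Sections~V and VII]{KU}. We know of no later work on either question.

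In this paper, we treat general topologies against the same adversary. We take the total rate of the source to be $1$. For an arbitrary network, we show that $p=q=1$ is optimal for the adversary, and we give an exact formula for the resulting age (Theorem~\ref{thm:general}). The formula implies that a node of age $\mu$ without the adversary has age at least $\mu+n/\mu-1$ under this attack, on average over the location of the adversary.

Our main result (Theorem~\ref{thm:main}) is that this bound is tight up to a factor $n^{o(1)}$ on every vertex-transitive network. Thus, an adversary-free age of $n^{\beta+o(1)}$ becomes
\begin{align*}
n^{\max\{\beta,\,1-\beta\}+o(1)}
\end{align*}
under the optimal attack. The two networks of \cite{KU} are instances with $\beta=0$ and $\beta=\frac12$. For uniform gossip on connected undirected vertex-transitive graphs of bounded degree with $\beta>0$, the bound is tight up to a constant. We also extend the $\Theta(n)$ result of \cite{KU} to all networks with expansion bounded away from zero.

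We next analyze the bidirectional ring and wrap-around grids for all fixed $p>0$ and $q$ (Theorem~\ref{thm:grid}). Here the infected node has age $\Theta(n)$ even if it accepts every incoming packet, in contrast to both networks of \cite{KU}. Finally, we optimize over all networks with unit gossip rate per node, and determine the best guarantee against the adversary up to an additive constant (Theorem~\ref{thm:minimax}).

We use $O$, $o$, $\Omega$ and $\Theta$ in their standard sense as $n\to\infty$, and $f\sim g$ means $f/g\to1$. Implied constants may depend on parameters that are declared fixed.

\section{System Model and Backward Characterization}\label{sec:model}

The source sends a new packet to each of the nodes $1,\ldots,n$ as a Poisson process of rate $\frac1n$. Node $i$ sends its packet to node $j\neq i$ as a Poisson process of rate $\lambda_{ij}\geq0$. All these processes are independent. If every rate is multiplied by $\lambda$, as in \cite{KU}, every age is divided by $\lambda$. We write $\lambda_j(S)=\sum_{k\in S}\lambda_{jk}$. \emph{Uniform gossip} on an undirected $\Delta$-regular graph means that $\lambda_{ij}=\frac1\Delta$ for adjacent $i,j$, and $\lambda_{ij}=0$ otherwise.

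One node $a$ is \emph{infected} and the others are \emph{regular}. All nodes accept packets from the source. A regular node accepts a gossip packet if its claimed timestamp is later than that of the stored packet. Under policy $(p,q)$, each packet leaving $a$ is stamped with the current time with probability $p$; otherwise it is stamped $0$ and is discarded. Each gossip packet entering $a$ is rejected with probability $q$, and otherwise replaces the packet at $a$. These choices are independent. Throughout the paper, optimality of an attack refers to this class of oblivious policies.

Initially all nodes hold the packet generated at time $0$. Let $X_i(t)$ be the true age of the content at node $i$, and let
\begin{align}
v_i^a(p,q)=\lim_{t\to\infty}\E[X_i(t)],\qquad v^a(p,q)=\frac1n\sum_{i=1}^n v_i^a(p,q),\qquad w=v_a^a(p,q).
\end{align}
We drop $a$, $p$ and $q$ when they are clear. The limiting expected age of node $i$ without the adversary is $\mu_i$.

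We trace the content of a node backward in time. Without an adversary, this is the argument of \cite[Theorem~2]{MM}. The first-step equations of the chain below are the SHS recursions used in \cite{KU}.

\begin{lemma}\label{lem:dual}
Consider the Markov chain on sets of nodes that starts from $\{i\}$, is killed at rate $|S|/n$ in state $S$, and has the transitions
\begin{align}
\begin{array}{lll}
S\to S\cup\{j\} & \text{at rate }\lambda_j(S), & a\notin S,\ j\notin S\cup\{a\},\\
S\to\{a\} & \text{at rate }p\lambda_a(S), & a\notin S,\\
\{a\}\to\{j\} & \text{at rate }(1-q)\lambda_{ja}, & j\neq a.
\end{array}
\end{align}
Then $v_i^a(p,q)$ is its mean lifetime. The mean lifetime from any state is at most $n$.
\end{lemma}

\begin{Proof}
Read the transmissions backward from time $t$. We maintain a set $S$ such that the content of node $i$ at time $t$ is the content with the latest claimed timestamp in $S$. Ties do not matter, since regular nodes with equal timestamps hold the same content almost surely.

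A source transmission into $S$ creates that content, so the elapsed backward time equals $X_i(t)$. Suppose $a\notin S$. A transmission into $S$ from a regular node $j$ replaces $S$ by $S\cup\{j\}$. A transmission into $S$ from $a$ that is stamped with the current time beats every timestamp in $S$, and so replaces $S$ by $\{a\}$. If $S=\{a\}$, an accepted transmission from $j$ replaces $S$ by $\{j\}$. No other transmission has an effect.

A reversed Poisson process is Poisson, so $X_i(t)$ is distributed as the minimum of $t$ and the lifetime. The first claim follows by monotone convergence. The second holds because the killing rate is always at least $\frac1n$.
\end{Proof}

Without the adversary, the set only grows. Give each link $j\to k$ an independent exponential length of rate $\lambda_{jk}$, infinite if $\lambda_{jk}=0$. Let $D(y,x)$ be the length of a shortest directed path from $y$ to $x$. Define the \emph{in-ball} and the \emph{out-ball} of a set $S$ by
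\begin{align}
B_S(u)=\Big\{y:\min_{x\in S}D(y,x)\leq u\Big\},\qquad F_S(u)=\Big\{y:\min_{x\in S}D(x,y)\leq u\Big\}.
\end{align}
By memorylessness, $B_S(\cdot)$ is the Markov chain that starts from $S$ and adds a node $j$ to its current state $S'$ at rate $\lambda_j(S')$. Let $V_i(u)=|B_i(u)|$, let $\mathcal E$ be an independent exponential variable of mean $1$, and define $T_i$ and $K_i$ by
\begin{align}\label{eq:TK}
\int_0^{T_i}V_i(u)\,du=n\mathcal E,\qquad K_i=V_i(T_i).
\end{align}
Thus, $T_i$ is the lifetime of the adversary-free chain and $K_i$ is its final size. Since the killing rate is $V_i/n$, every function $g$ satisfies
\begin{align}\label{eq:comp}
\E\int_0^{T_i}g(V_i(u))\,du=n\,\E\left[\frac{g(K_i)}{K_i}\right].
\end{align}
In particular, $\mu_i=\E[T_i]=\E[n/K_i]$, and so $1\leq\mu_i\leq n$.

\begin{theorem}\label{thm:general}
In every network, for all nodes $i,a$ and all $p,q\in[0,1]$,
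\begin{align}\label{eq:opt}
v_i^a(p,q)\leq v_i^a(1,1)=\E[\min\{T_i,D(a,i)\}]+n\,\Pb(D(a,i)<T_i).
\end{align}
Moreover,
\begin{align}\label{eq:identity}
\frac1n\sum_{a=1}^n v_i^a(1,1)=\mu_i+\E[K_i]-1\geq\mu_i+\frac n{\mu_i}-1.
\end{align}
\end{theorem}

\begin{Proof}
Build the chains with and without the adversary from the same transmissions. They coincide until $a$ joins the latter, at time $D(a,i)$. If the attacked chain is alive at that time, its remaining mean lifetime is at most $n$. For $p=q=1$ it is exactly $n$, since the chain then stays at $\{a\}$. This proves (\ref{eq:opt}).

Almost surely, exactly $K_i$ nodes $a$ satisfy $D(a,i)<T_i$. Also,
\begin{align*}
\sum_a\big(T_i-\min\{T_i,D(a,i)\}\big)=\int_0^{T_i}V_i(u)\,du=n\mathcal E.
\end{align*}
Taking expectations gives
\begin{align}\label{eq:sums}
\sum_a\Pb(D(a,i)<T_i)=\E[K_i],\qquad \frac1n\sum_a\E[\min\{T_i,D(a,i)\}]=\mu_i-1,
\end{align}
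which is the equality in (\ref{eq:identity}). Jensen's inequality gives $\mu_i=\E[n/K_i]\geq n/\E[K_i]$.
\end{Proof}

To treat the other policies, fix $a$ and stop the chain of Lemma~\ref{lem:dual} when it is killed or reaches $\{a\}$. Let $A_i(p)$ be the mean stopping time, and let $P_i(p)$ be the probability of reaching $\{a\}$. Neither depends on $q$, and $A_a=0$, $P_a=1$. By the coupling above, $A_i(1)=\E[\min\{T_i,D(a,i)\}]$ and $P_i(1)=\Pb(D(a,i)<T_i)$. The strong Markov property and the first-step equation at $\{a\}$ give
\begin{align}\label{eq:decomp}
v_i=A_i+P_iw,\qquad
w=\frac{1+(1-q)\sum_j\lambda_{ja}A_j}{\frac1n+(1-q)\sum_j\lambda_{ja}(1-P_j)}.
\end{align}

\begin{lemma}\label{lem:policy}
For $0<p\leq1$, we have $A_i(1)\leq A_i(p)\leq A_i(1)/p$ and $pP_i(1)\leq P_i(p)\leq P_i(1)$.
\end{lemma}

\begin{Proof}
Assume $i\neq a$, and let $B'(u)$ be the in-ball of $i$ in the network with $a$ deleted. Put $H(u)=\frac1n\int_0^u|B'(z)|\,dz$ and $\Lambda(u)=\int_0^u\lambda_a(B'(z))\,dz$. Given $B'$, the cumulative rates of killing and of jumping to $\{a\}$ are $H$ and $p\Lambda$. Hence,
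\begin{align}\label{eq:AP}
A_i(p)=\E\int_0^\infty e^{-H-p\Lambda}\,du,\qquad
1-P_i(p)=\frac1n\,\E\int_0^\infty|B'|\,e^{-H-p\Lambda}\,du,
\end{align}
and $P_i(p)=p\,\E\int_0^\infty\lambda_a(B')e^{-H-p\Lambda}\,du$. These formulas give all the claims except $A_i(p)\leq A_i(1)/p$. For that one, note that $H+\Lambda$ is convex and vanishes at $0$. Therefore $H(u)+p\Lambda(u)\geq(H+\Lambda)(pu)$, and a change of variable in (\ref{eq:AP}) completes the proof.
\end{Proof}

\section{Vertex-Transitive Networks}\label{sec:vtn}

A network is a \emph{vertex-transitive network} (VTN) if any node can be mapped to any other by a permutation that preserves all rates $\lambda_{ij}$. We do not require symmetric rates, connectivity, or a bound on the degree. In a VTN, $\mu=\mu_i$ and $\kappa=\E[K_i]$ do not depend on $i$, and $v=v^a$ does not depend on $a$. Further, averaging over $i$ for fixed $a$ is the same as averaging over $a$ for fixed $i$. Thus, (\ref{eq:identity})--(\ref{eq:decomp}) and Lemma~\ref{lem:policy} give, for $p>0$,
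\begin{align}\label{eq:vtn}
v(1,1)=\mu+\kappa-1,\qquad \mu-1+p\,\frac{\kappa w}{n}\leq v(p,q)\leq\frac{\mu}{p}+\frac{\kappa w}{n}.
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $\eta_n=\exp(C\sqrt{\ln n\,\ln\ln n})$.
\begin{enumerate}
\item[(a)] In every VTN with $n\geq6$ nodes, for all $p\in(0,1]$ and $q\in[0,1]$,
\begin{align}\label{eq:main}
\mu-1+p\,\frac w\mu\;\leq\; v(p,q)\;\leq\;\frac\mu p+\eta_n\frac w\mu .
\end{align}
When $q=1$ we have $w=n$, so for fixed $p>0$, $v(p,1)=\Theta(\mu)+n^{1+o(1)}/\mu$.
\item[(b)] Fix $\Delta$ and $\epsilon>0$. For uniform gossip on a connected undirected vertex-transitive graph of degree $\Delta$ with $\mu\geq n^\epsilon$, the factor $\eta_n$ can be replaced by a constant depending only on $\Delta$ and $\epsilon$. Further, $v(p,1)=\Theta(n/\mu)$ for fixed $p>0$.
\end{enumerate}
\end{theorem}

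The lower bound follows from (\ref{eq:vtn}) and $\kappa\geq n/\mu$. For the upper bounds we must show that $\kappa$ is not much larger than $n/\mu$. That is, we must rule out a ball that stays small for a long time and then grows abruptly. Two lemmas are needed for this.

The first compares the random balls with the deterministic function
\begin{align}
\psi(s)=\sum_y\E\big[e^{-D(y,x)/s}\big],\qquad s>0.
\end{align}
In a VTN, $\psi$ does not depend on $x$. It is nondecreasing, and $1\leq\psi\leq n$. The proof follows a monotone function of the growing set whose jumps are bounded, a device related to that of Aldous \cite{Aldous}.

\begin{lemma}\label{lem:tails}
In a VTN, for every node $x$ and all $s,u,z>0$,
\begin{align}
\Pb\big(|B_x(s)|>z\psi(s)\big)\leq2e^{-z/(2e)},\qquad
\Pb\big(|B_x(u)|\leq\tfrac12\psi(s)\big)\leq ne^{-u/(4s)}.
\end{align}
The same bounds hold for out-balls.
\end{lemma}

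\begin{Proof}
Write $\psi=\psi(s)$. For nonempty $S$, define
\begin{align}
W(S)=\frac1{\psi}\int_0^\infty\frac1se^{-u/s}\,\E|B_S(u)|\,du .
\end{align}
Then $W=1$ on singletons, $1\leq W\leq n$, and $|S|\leq\psi W(S)$. Since $B_{S\cup\{j\}}=B_S\cup B_j$, adding a node to $S$ raises $W$ by an amount in $[0,1]$. If $\mathcal G$ is the generator of the growing set, the resolvent identity reads $\mathcal GW=\frac1s(W-|S|/\psi)$. A convex function $f$ satisfies $f(W+y)-f(W)\leq y\,(f(W+1)-f(W))$ for $y\in[0,1]$. Summing over the possible jumps gives
\begin{align}\label{eq:convex}
\mathcal Gf(W)\leq\frac1s\big(f(W+1)-f(W)\big)\Big(W-\frac{|S|}\psi\Big).
\end{align}

Let $W_u=W(B_x(u))$. First take $f(W)=W(W+1)\cdots(W+k-1)$, for which $f(W+1)-f(W)=kf(W)/W$. Then (\ref{eq:convex}) gives $\mathcal Gf\leq kf/s$, so $\E[W_s^k]\leq\E[f(W_s)]\leq k!\,e^k$. Therefore $\E[e^{W_s/(2e)}]\leq2$, and the first bound follows from Markov's inequality.

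Next take $f(W)=1/W$. As long as $|S|\leq\psi/2$, we have $W-|S|/\psi\geq W/2$, and (\ref{eq:convex}) gives
\begin{align*}
\mathcal Gf\leq-\frac1{2s(W+1)}\leq-\frac f{4s}.
\end{align*}
Let $\sigma$ be the first time that $|B_x|$ exceeds $\psi/2$. The process $e^{u/(4s)}/W_u$, stopped at $\sigma$, is a nonnegative supermartingale started from $1$. Since $W\leq n$, we get $\Pb(\sigma>u)\leq ne^{-u/(4s)}$, which is the second bound.

Out-balls are the in-balls of the reversed network. That network is a VTN with the same function $\psi$, because $n\psi(s)=\sum_{x,y}\E[e^{-D(y,x)/s}]$.
\end{Proof}

The second lemma is deterministic. It is the counting argument behind Ruzsa's triangle inequality \cite{TV}.

\begin{lemma}\label{lem:ruzsa}
Let $N>0$. Suppose that the in-ball and the out-ball of every node have at least $N$ nodes at radius $\tau$, and at most $QN$ nodes at radius $3\tau$. Then $|B_S(2\tau)|\leq Q^2|B_S(\tau)|$ for every set $S$.
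\end{lemma}

\begin{Proof}
Count the pairs $(z,x)\in B_S(2\tau)\times F_S(\tau)$ with $D(z,x)\leq3\tau$. For each $z$ there is $y\in S$ with $D(z,y)\leq2\tau$, and every $x\in F_y(\tau)$ forms a pair with $z$. Each $x$ lies in at most $|B_x(3\tau)|\leq QN$ pairs. Hence $|B_S(2\tau)|\leq Q|F_S(\tau)|$. Reversing all directions gives $|F_S(\tau)|\leq|F_S(2\tau)|\leq Q|B_S(\tau)|$.
\end{Proof}

We now prove the two parts of Theorem~\ref{thm:main}. We fix a node $i$ and omit it from $V_i$, $T_i$ and $K_i$.

\subsection{VTN Case 1: Arbitrary Rates}

Set
\begin{align*}
L=60\ln n,\qquad J=\Big\lceil\sqrt{\ln n/\ln\ln n}\,\Big\rceil,\qquad Q=44\,n^{1/J}\ln n .
\end{align*}
We select a scale of slow growth by pigeonholing, as is standard in the study of growth of groups \cite{Gromov}. Since $1\leq\psi\leq n$, one of the values $s=\mu L^{-j}$, $1\leq j\leq J$, satisfies $\psi(Ls)\leq n^{1/J}\psi(s)$. For this $s$, put $\tau=Ls/3=20s\ln n$ and $N=\psi(s)/2$. Then
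\begin{align}\label{eq:tau}
\mu L^{-J}\leq\tau\leq\mu/3,\qquad 22\,\psi(3\tau)\ln n\leq QN.
\end{align}
By Lemma~\ref{lem:tails}, a given ball of radius $\tau$ has fewer than $N$ nodes with probability at most $n^{-4}$. A given ball of radius $3\tau$ has more than $QN$ nodes with probability at most $2n^{-11/e}\leq2n^{-4}$. By a union bound over all nodes and both directions, the hypothesis of Lemma~\ref{lem:ruzsa} fails with probability at most $\delta=6n^{-3}$.

We first bound $N$. Given the ball at time $\tau$, the remaining mean lifetime is at most $n/V(\tau)$. Hence $\mu\leq\tau+n/N+n\delta$. Since $\tau\leq\mu/3$ and $n\delta\leq\frac16\leq\frac\mu6$,
\begin{align}\label{eq:N}
N\leq2n/\mu .
\end{align}

We next control the growth of the ball at all later times. For $k\geq0$, consider the event
\begin{align}
\mathcal B_k=\big\{T>k\tau,\ \ V((k+2)\tau)>Q^2\,V((k+1)\tau)\big\}.
\end{align}
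Condition on $\mathcal E$ and on the history of the ball up to time $k\tau$. This determines whether $T>k\tau$. If the ball at that time is $S$, its future is distributed as $B_S(\cdot)$ with fresh link lengths. Lemma~\ref{lem:ruzsa} therefore gives $\Pb(\mathcal B_k)\leq\delta\,\Pb(T>k\tau)$. As $\sum_{k\geq0}\Pb(T>k\tau)\leq1+\mu/\tau$, the event
\begin{align*}
\mathcal B=\{V(2\tau)>QN\}\cup\bigcup_{k\geq0}\mathcal B_k
\end{align*}
has probability at most $\delta(2+\mu/\tau)$.

Suppose that $\mathcal B$ does not occur. If $T\leq2\tau$, then $K\leq QN$. Otherwise $(k+1)\tau<T\leq(k+2)\tau$ for some $k\geq1$. Since neither $\mathcal B_k$ nor $\mathcal B_{k-1}$ occurs,
\begin{align}
K\leq V((k+2)\tau)\leq Q^4V(k\tau)\leq\frac{Q^4}\tau\int_0^TV(u)\,du=\frac{Q^4n\mathcal E}{\tau}.
\end{align}
On $\mathcal B$ we use $K\leq n$. Together with (\ref{eq:tau}), (\ref{eq:N}) and $\mu\leq n$, this yields
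\begin{align}
\kappa\leq QN+\frac{Q^4n}\tau+n\delta\Big(2+\frac\mu\tau\Big)\leq4Q^4L^J\,\frac n\mu .
\end{align}
By the choice of $J$, $\ln(4Q^4L^J)=O(\sqrt{\ln n\,\ln\ln n})$. Substituting in (\ref{eq:vtn}) proves Theorem~\ref{thm:main}(a).

\subsection{VTN Case 2: Bounded Degree}\label{sec:bounded}

Consider uniform gossip on a connected undirected vertex-transitive graph of degree $\Delta$. Let $b(r)$ be the number of nodes within graph distance $r$ of a node. Let $R$ be the least integer with $R\,b(R)\geq n$; connectivity gives $R\leq\lceil\sqrt n\rceil$. The scale $R$ comes from \cite{MM}, and (\ref{eq:Ttail}) and (\ref{eq:path}) below are versions of estimates used there.

A node $y$ within distance $R$ of $i$ has $\E[D(y,i)]\leq\Delta R$, so it lies outside $B_i(4\Delta R)$ with probability at most $\frac14$. Hence $V(4\Delta R)\geq b(R)/2$ with probability at least $\frac12$. In that case the chain is killed within a further time $2R$ with probability at least $1-e^{-1}$. Thus $\Pb(T>6\Delta R)\leq\frac34$. The same bound holds from any starting set that contains $i$, so
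\begin{align}\label{eq:Ttail}
\Pb(T>u)\leq(3/4)^{\lfloor u/(6\Delta R)\rfloor},\qquad\mu\leq24\Delta R .
\end{align}

If $y$ is at distance $r\geq1$ from $i$ and $D(y,i)\leq u$, then some self-avoiding path of $r$ links ending at $i$ has length at most $u$. This has probability at most $\Delta^r(u/\Delta)^r/r!\leq(eu/r)^r$. There are at most $\Delta^r$ nodes at distance $r$, and therefore
\begin{align}\label{eq:path}
\sum_{y\text{ at distance }r}\Pb\Big(D(y,i)\leq\frac r{e^2\Delta}\Big)\leq e^{-r}.
\end{align}
A node at distance $r$ lies in $B_i(T)$ only if the event in (\ref{eq:path}) occurs or $T>r/(e^2\Delta)$. For an integer $h\geq0$, let $K^{(h)}$ count the nodes of $B_i(T)$ at distance greater than $hR$. Then
\begin{align}\label{eq:far}
\E[K^{(h)}]\leq e^{-hR}+\sum_{j\geq h}b((j+1)R)\,(3/4)^{\lfloor j/(6e^2\Delta^2)\rfloor}.
\end{align}

We now use a result of Tessera and Tointon \cite[Corollary~1.5]{TT}: for each positive integer $d$ there is $C_d$ such that, if a locally finite vertex-transitive graph has $b(R)\leq R^{d+1}/C_d$ for some $R\geq C_d$, then $b(r)\leq C_d(r/R)^db(R)$ for all $r\geq R$.

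If $\mu\geq n^\epsilon$, then $R\geq n^\epsilon/(24\Delta)$ by (\ref{eq:Ttail}). Since $b(R)\leq n$, the cited result applies with $d=\lceil1/\epsilon\rceil$ for all large $n$. Taking $h=0$ in (\ref{eq:far}) gives $\kappa=1+\E[K^{(0)}]=O(b(R))$. By the minimality of $R$,
\begin{align}
b(R)\leq(\Delta+1)\,b(R-1)<\frac{(\Delta+1)n}{R-1}=O(n/\mu).
\end{align}
Hence $\kappa=O(n/\mu)$, with the finitely many small values of $n$ absorbed in the constant. Finally, $\mu=O(\sqrt n)$ implies $\mu=O(n/\mu)$, so (\ref{eq:vtn}) proves Theorem~\ref{thm:main}(b).

\subsection{VTN Case 3: Expanders}\label{sec:expander}

For well-connected networks the exact order follows directly. Suppose that, for a fixed $\alpha>0$, $\sum_{j\notin S}\lambda_j(S)\geq\alpha|S|$ whenever $|S|\leq n/2$. From each such set, the adversary-free chain grows before it is killed with probability at least $(1+\frac1{\alpha n})^{-1}$. Hence,
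\begin{align}
\Pb(K_i>n/2)\geq e^{-1/(2\alpha)},\qquad \E[K_i]=\Theta(n).
\end{align}
By (\ref{eq:vtn}), $v(p,1)=\Theta(n)$ for fixed $p>0$. Without transitivity, (\ref{eq:sums}), (\ref{eq:decomp}) and Lemma~\ref{lem:policy} give the same conclusion on average over $a$.

The fully connected network has $\alpha=\frac12$, which recovers the $\Theta(n)$ result of \cite{KU}. It also has $\mu=\Theta(\log n)$, so the factor $\eta_n$ in Theorem~\ref{thm:main}(a) cannot be replaced by $o(\log n)$.

\section{Bidirectional Ring and Grid Networks}\label{sec:grid}

When $q<1$, the bounds in (\ref{eq:main}) involve the age $w$ of the infected node. For fixed $p,q<1$, it is $O(\log n)$ in the fully connected network and $O(\sqrt n)$ in the unidirectional ring \cite{KU}. Sparse networks with two-way links behave differently, because the neighbors of the infected node mostly send its own content back to it.

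\begin{lemma}\label{lem:echo}
Fix $\Delta\geq2$ and $p>0$. For uniform gossip on any undirected $\Delta$-regular graph and any $q\in[0,1]$,
\begin{align}
w\geq\frac n{1+I},\qquad\text{where}\quad I=\max_j\int_0^\infty e^{-pu/\Delta}\,\E[V_j(u)]\,du .
\end{align}
In particular, $w=\Omega(n^{p/\Delta})$.
\end{lemma}

\begin{Proof}
Let $j$ be a neighbor of $a$. In (\ref{eq:AP}) we then have $\Lambda(u)\geq u/\Delta$ and $B'(u)\subseteq B_j(u)$, so $1-P_j\leq I/n$. Since $\sum_j\lambda_{ja}=1$, the first claim follows from (\ref{eq:decomp}). A set $S$ grows at rate at most $|S|$, so $\E[V_j(u)]\leq\min\{n,e^u\}$. This gives $I=O(n^{1-p/\Delta})$.
\end{Proof}

The \emph{$d$-dimensional grid} is the product of $d$ cycles of length $n^{1/d}$, with uniform gossip and $\Delta=2d$. For $d=1$ it is the bidirectional ring network (BRN).

\begin{theorem}\label{thm:grid}
Fix $d\geq1$, $p\in(0,1]$ and $q\in[0,1]$.
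\begin{enumerate}
\item[(a)] On the $d$-dimensional grid, $w=\Theta(n)$ and
\begin{align}\label{eq:grid}
v=\mu+\Big(\frac wn+o(1)\Big)\frac{c_d\,n}\mu=\Theta\big(n^{d/(d+1)}\big),\qquad c_d=\frac{\pi d}{(d+1)\sin\frac\pi{d+1}} .
\end{align}
\item[(b)] On the BRN,
\begin{align}\label{eq:ring}
w\sim\theta n,\qquad v\sim(1+\theta)\sqrt{\frac{\pi n}2},\qquad\text{where}\quad\theta=\frac{p^2+2p(1-q)}{p^2+2(1+p)(1-q)} .
\end{align}
Let node $i$ be at distance $m$ from the infected node. If $m/\sqrt n\to x\in[0,\infty)$, then $v_i\sim\theta e^{-2x^2}n$. If $m\geq C'\sqrt n\ln n$, for a suitable absolute constant $C'$, then $v_i=\mu+o(1)\sim\sqrt{\pi n/2}$.
\end{enumerate}
\end{theorem}

\subsection{Grid of Any Dimension}

By (\ref{eq:path}), $\E[V(u)]\leq b(e^2\Delta u)+1=O((1+u)^d)$. Thus $I=O(1)$ in Lemma~\ref{lem:echo}, and $w=\Theta(n)$.

We next find $\mu$ and $\kappa$. On $\mathbb Z^d$, the growing set is Richardson's model. The shape theorem \cite{Richardson,ADH} implies that $V(u)/u^d\to\gamma_d$ almost surely, for a constant $\gamma_d\in(0,\infty)$. For $d=1$, $V-1$ is a Poisson process of rate $1$, and $\gamma_1=1$. The chains on the grid and on $\mathbb Z^d$ can be coupled until they reach distance $\lfloor n^{1/d}/2\rfloor-1$. By (\ref{eq:path}), this takes time $\Omega(n^{1/d})$ with probability tending to $1$. Put $\rho=((d+1)n/\gamma_d)^{1/(d+1)}$, which is $o(n^{1/d})$. Then (\ref{eq:TK}) gives, in probability,
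\begin{align}\label{eq:limits}
\frac T\rho\to\mathcal E^{1/(d+1)},\qquad\frac K{\gamma_d\rho^d}\to\mathcal E^{d/(d+1)} .
\end{align}

Both sequences are uniformly integrable. For the first, this follows from (\ref{eq:Ttail}) and $R=\Theta(\rho)$. For the second, use $K\leq b(hR)+K^{(h)}$ and $b(r)\leq(2r+1)^d$; by (\ref{eq:far}), $\E[K^{(h)}]/R^d\to0$ as $h\to\infty$, uniformly in $n$. Hence,
\begin{align}\label{eq:mukappa}
\mu\sim\Gamma\Big(1+\frac1{d+1}\Big)\rho,\qquad\kappa\sim\Gamma\Big(1+\frac d{d+1}\Big)\gamma_d\rho^d .
\end{align}
The constant $\gamma_d$ cancels in the product, and Euler's reflection formula gives $\mu\kappa\sim c_dn$.

It remains to handle $p<1$. Let $\xi$ be an independent exponential variable of rate $p/\Delta$. We claim that
\begin{align}\label{eq:xi}
\Pb(D(a,i)+\xi<T_i)\leq P_i(p)\leq\Pb(D(a,i)<T_i).
\end{align}
The upper bound is in Lemma~\ref{lem:policy}, and the lower bound is trivial for $i=a$. For $i\neq a$, build both chains from the same transmissions. Until it jumps to $\{a\}$, the attacked chain is contained in the adversary-free one, so it cannot be killed before time $T_i$ without having jumped. At backward time $D(a,i)$, node $a$ transmits to a node $k$ of their common set. Let $\xi$ be the further backward time until the next transmission on the link $a\to k$ that is stamped as current. It has the stated distribution. It is independent of the adversary-free chain, which is unaffected by transmissions from $a$ once it contains $a$. If $D(a,i)+\xi<T_i$, the attacked chain reaches $\{a\}$ by time $D(a,i)+\xi$. This proves (\ref{eq:xi}).

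Summing (\ref{eq:xi}) and using transitivity gives $\E[V(T-\xi)]\leq\sum_iP_i(p)\leq\kappa$, where $V=0$ at negative times. The variable $V(T-\xi)$ has the same limit as $K$ in (\ref{eq:limits}). By Fatou's lemma, $\sum_iP_i(p)\sim\kappa$. Next, Lemma~\ref{lem:policy} and the inequality $v(p,1)\leq v(1,1)$ give
\begin{align}
\mu-1\leq\frac1n\sum_iA_i(p)\leq\mu-1+\kappa-\sum_iP_i(p)=\mu+o(\kappa).
\end{align}
Averaging $v_i=A_i+P_iw$ now yields $v=\mu+(w/n+o(1))\kappa$. With (\ref{eq:mukappa}), this proves Theorem~\ref{thm:grid}(a).

\subsection{Bidirectional Ring}

Let $j$ be a neighbor of $a$. Deleting $a$ leaves a path with endpoint $j$. In (\ref{eq:AP}), $|B'(u)|-1$ is therefore a Poisson process of rate $\frac12$, and $\Lambda(u)=u/2$, until the other end of the path is reached. At all times $\Lambda(u)\geq u/2$, and $H(u)\to0$ as $n\to\infty$. Dominated convergence gives
\begin{align}
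A_j\to\frac2p,\qquad n(1-P_j)\to\int_0^\infty\Big(1+\frac u2\Big)e^{-pu/2}\,du=\frac2p+\frac2{p^2}.
\end{align}
Substituting in (\ref{eq:decomp}) gives $w/n\to\theta$. By (\ref{eq:mukappa}), $\mu\sim\kappa\sim\sqrt{\pi n/2}$, so (\ref{eq:ring}) follows from (\ref{eq:grid}).

Suppose that $m/\sqrt n\to x$. Each link has mean length $2$, so $D(a,i)/\sqrt n\to2x$ in probability. By (\ref{eq:limits}), $T_i/\sqrt n\to\sqrt{2\mathcal E}$. Both bounds in (\ref{eq:xi}) thus tend to $\Pb(\sqrt{2\mathcal E}>2x)=e^{-2x^2}$. Since $A_i(p)\leq\mu/p=o(n)$, we obtain $v_i\sim\theta e^{-2x^2}n$.

Finally, both $v_i$ and $\mu$ lie between $A_i(1)$ and $A_i(1)+nP_i(1)$, since the two chains agree until time $D(a,i)$ and have remaining mean lifetime at most $n$. By (\ref{eq:Ttail}) and (\ref{eq:path}) with $\Delta=2$,
\begin{align}
|v_i-\mu|\leq nP_i(1)\leq n\Big(e^{-m}+(3/4)^{\lfloor m/(24e^2R)\rfloor}\Big).
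\end{align}
As $R\leq\lceil\sqrt n\rceil$, this is $o(1)$ for $m\geq C'\sqrt n\ln n$ and $C'$ large enough. This proves Theorem~\ref{thm:grid}(b).

\section{The Most Robust Network}\label{sec:minimax}

We now let a designer choose the network, after which the adversary chooses a node and a policy. The network need not be transitive or connected. Define
\begin{align}
M_n=\inf_{(\lambda_{ij})}\ \max_{a,p,q}\ v^a(p,q),
\end{align}
where the infimum is over all rates with $\sum_j\lambda_{ij}\leq1$ for every $i$.

\begin{theorem}\label{thm:minimax}
For every $n\geq1$,
\begin{align}
\Big|M_n-2\sqrt n-\frac12\ln n\Big|\leq4 .
\end{align}
Even with no limit on the gossip rates, every network has $\max_av^a(1,1)\geq2\sqrt n-1$.
\end{theorem}

\begin{Proof}
Apply (\ref{eq:comp}) with $g(k)=(1-k/\sqrt n)^2$, for which $ng(k)/k=n/k+k-2\sqrt n$. By (\ref{eq:identity}),
\begin{align}\label{eq:square}
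\frac1n\sum_av^a(1,1)=2\sqrt n-1+\frac1n\sum_i\E\int_0^{T_i}\Big(1-\frac{V_i(u)}{\sqrt n}\Big)^2du .
\end{align}
This proves the last claim.

Under the rate limit, an out-ball of size $k$ grows at rate at most $k$, so $\E|F_y(u)|\leq e^u$. Since $\sum_iV_i(u)=\sum_y|F_y(u)|$, the average of $\E[V_i(u)]$ over $i$ is at most $e^u$. Also $\Pb(T_i\leq u)\leq\frac1n\int_0^u\E[V_i(z)]\,dz$, whose average over $i$ is at most $e^u/n$. Using $(1-y)^2\geq1-2y$, the last term of (\ref{eq:square}) is at least
\begin{align}
\int_0^{\frac12\ln n}\Big(1-\frac{e^u}n-\frac{2e^u}{\sqrt n}\Big)du\geq\frac12\ln n-3 .
\end{align}
This proves the lower bound on $M_n$.

For the upper bound, let $k=\lceil\sqrt n\rceil$. Divide the nodes into $\lceil n/k\rceil$ clusters of size at most $k$, with no links between clusters. Make each cluster of size $c\geq2$ fully connected, with link rate $\frac1{c-1}$. Without the adversary, the chain of a node in this cluster spends mean time at most $\frac{c-1}{j(c-j)}$ at size $j<c$. By (\ref{eq:comp}),
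\begin{align}
\mu_i-\frac nc=\E\int_0^{T_i}\Big(1-\frac{V_i(u)}c\Big)du\leq\sum_{j=1}^{c-1}\Big(1-\frac jc\Big)\frac{c-1}{j(c-j)}\leq1+\ln k .
\end{align}
This bound also holds for $c=1$. The average of the $\mu_i$ is therefore at most $\lceil n/k\rceil+1+\ln k$. The adversary affects at most $k$ nodes, and each of them has age at most $n$, so it adds at most $k$ to the average. The total is at most $2\sqrt n+3+\ln k\leq2\sqrt n+\frac12\ln n+4$.
\end{Proof}

\subsection{Key Insights}

One random variable governs both freshness and vulnerability. The age without the adversary is $\E[n/K_i]$, and the optimal attack from a uniformly chosen node adds $\E[K_i]-1$. A node is fresh when it draws on many other nodes, and any one of those nodes can then make it stale. By (\ref{eq:square}), the best compromise is to reach about $\sqrt n$ nodes quickly and then stop.

The process $V$ has the same law on the unidirectional and bidirectional rings. By (\ref{eq:vtn}), the two rings have exactly the same average age under the optimal attack for every $n\geq3$. This age is asymptotic to $\sqrt{2\pi n}\approx2.51\sqrt n$, so neither ring attains the optimum $2\sqrt n$. The two rings differ when $q<1$. For $p=1$ and $q=0$, the infected node has age $O(\sqrt n)$ on the unidirectional ring \cite{KU}, and age asymptotic to $\frac35n$ on the BRN.

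Good expansion alone does not give the recovery that \cite{KU} found in the fully connected network. Consider uniform gossip on undirected vertex-transitive expanders of fixed degree $\Delta$. For fixed $p>0$ and every $q$, Section~\ref{sec:expander}, Lemma~\ref{lem:echo} and (\ref{eq:vtn}) give $v=\Omega(n^{p/\Delta})$.

\section{Conclusion}

We analyzed one oblivious timestomping node in networks of general topology. On every vertex-transitive network, the optimal attack turns an age of $\mu$ into $\Theta(\mu)+n^{1+o(1)}/\mu$. We obtained the leading constants for the bidirectional ring and the order $n^{d/(d+1)}$ for wrap-around grids, for all fixed $p>0$ and $q$. With unit rates, the best guarantee over all networks is $2\sqrt n+\frac12\ln n+O(1)$. Two questions remain open. The best possible factor $\eta_n$ in Theorem~\ref{thm:main}(a) is only known to lie between order $\log n$ and $\exp(O(\sqrt{\ln n\,\ln\ln n}))$. For $q<1$, that theorem reduces the network age to the age $w$ of the infected node, whose order we have determined for the bidirectional ring and grids but not in general.

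\end{document}
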